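# The Limits of Dictionary Splitting at Every Redundancy

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kuppinger, Durisi, and Bölcskei improved coherence-based sparsity thresholds by splitting a dictionary of coherence $d$ into two sub-dictionaries of coherence $a$ and $b$. We determine how far this approach can go. For complex $M\times N$ dictionaries with $M\to\infty$ and $N/M\to R\in(1,\infty)$, we find, to leading order, the largest threshold that any guarantee depending only on $(d,a,b)$ can deliver, over all dictionaries and all splits. For uniqueness of the sparsest representation, the gain over the best unsplit threshold is at most $\sqrt2$, with equality only at $R=2$. For basis pursuit, there is a gain if and only if $R$ lies between two explicit algebraic numbers, approximately $1.196$ and $3.257$. The matching dictionaries come from a general construction that lowers worst-case coherences to their root-mean-square values. This construction also shows that the Welch bound is asymptotically attained in $\mathbb C^M$ at every real redundancy $R>1$.

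## I. INTRODUCTION

A *dictionary* is an $M\times N$ matrix $\mathbf D$ whose columns have unit $\ell_2$-norm and span $\mathbb C^M$. The sparsest representation of a vector $\mathbf y$ is obtained from

(P0) minimize $\|\mathbf x\|_0$ subject to $\mathbf y=\mathbf D\mathbf x$,

and the usual convex substitute, *basis pursuit*, is

(P1) minimize $\|\mathbf x\|_1$ subject to $\mathbf y=\mathbf D\mathbf x$.

The *coherence* $d$ of $\mathbf D$ is the largest modulus of an inner product between distinct columns. Both problems recover every $\mathbf x$ with $\|\mathbf x\|_0<(1+1/d)/2$ [3], [4].

Kuppinger, Durisi, and Bölcskei [1], [2] studied the set $\mathcal D(d,a,b)$ of dictionaries $[\mathbf A\ \mathbf B]$ with coherence $d$ whose two parts have coherence $a$ and $b$, where $a\le b$. For a given $d$, their thresholds exceed the classical one by a factor of up to two.

Once the size of the dictionary is prescribed, however, the three parameters compete: making $a$ and $b$ small forces $d$ up. This raises two questions. Which triples $(d,a,b)$ occur at a given size? And how much better is a dictionary designed to be split than a dictionary designed for small coherence?

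*Contributions:* We work over $\mathbb C$, at fixed redundancy $N/M\to R\in(1,\infty)$, and to leading order as $M\to\infty$. We first show that the root-mean-square coherences of any fixed split matrix, suitably normalized, can be realized as worst-case coherences of large dictionaries (Theorem 1). This identifies the attainable coherence parameters whenever one sub-dictionary has asymptotically at least $M$ elements (Theorem 2).

We then determine, for every $R>1$, the best threshold for (P0) (Theorem 3) and for (P1) (Theorem 4). The upper bounds apply to every guarantee that depends only on $(d,a,b)$, including the $a$-dependent refinement mentioned in [1]. The answers are in closed form, except that for (P1) with $2<R<3$ a maximum over one real variable remains. Our constructions are existence proofs, and we give no convergence rates.

*Notation:* Boldface letters denote vectors and matrices, $\mathbf D^H$ is the conjugate transpose, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix split into parts, $\mu_{kl}$ is the largest modulus of an inner product between a column of part $k$ and a different column of part $l$. We put $\kappa=\sqrt2-1/2$ and $\omega(R)=\sqrt{1-1/R}$. For nonnegative triples, we define

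$$\lambda(d,a,b)=\max_{0\le p\le1}\big[p^2a+2p(1-p)d+(1-p)^2b\big],\qquad w(d,a,b)=\sqrt{\lambda(d^2,a^2,b^2)}.$$

## II. PREVIOUS RESULTS

For $d\to0$ with $a/d$ and $b/d<1$ fixed, the thresholds of [1], [2] for (P0) and (P1) are, to leading order,

$$\frac{2d-a-b}{2(d^2-ab)}\qquad\text{and}\qquad\frac{2\sqrt{2d(d+b)}-d-3b}{2(d^2-b^2)}.\tag{1}$$

For $a=b=0$ they become the thresholds $1/d$ and $\kappa/d$ for two orthonormal bases [5], the second of which is tight [6]. Variants for sparsely corrupted signals and for more than two parts appear in [7], [8].

The Welch bound [9],

$$d^2\ge\frac{N-M}{M(N-1)},\tag{2}$$

confines these thresholds to order $\sqrt M$, as noted in [2], [7]. In particular, the unsplit threshold is at most $(t(R)+o(1))\sqrt M$, where

$$t(R)=\frac1{2\omega(R)}.$$

For split dictionaries, this argument leaves a factor of two undetermined.

Equality in (2) characterizes equiangular tight frames (ETFs). These are known only for special sizes [10], and we are not aware of an earlier proof that (2) is asymptotically attainable for every real $R>1$. The constructions closest to ours are Steiner ETFs [11], ETFs built from a small ETF and a group divisible design [12], and mutually unbiased ETFs [13].

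## III. THE BEST POSSIBLE SPARSITY THRESHOLDS

Let $k_0(d,a,b)$ be the largest integer $k$ such that, for every dictionary in $\mathcal D(d,a,b)$, every $\mathbf x$ with $\|\mathbf x\|_0\le k$ is the unique solution of (P0) for $\mathbf y=\mathbf D\mathbf x$. Define $k_1(d,a,b)$ likewise for (P1). No guarantee based only on $(d,a,b)$ can certify more.

Our object of study is $K_j(M,N)$, the maximum of $k_j(d,a,b)$ over all $M\times N$ dictionaries and all their two-part splits. We first identify $k_j$ for small $d$.

*Lemma 1:* For $0\le a\le b\le d$ and $d>0$, put $T_0=1/(2\lambda)$ and

$$T_1(d,a,b)=\begin{cases}\dfrac{2\sqrt{2d(d+a)}-d-2a-b}{2(d^2-ab)},&\text{if }(d+b)^2<2d(d+a),\\[8pt]\dfrac1{d+b},&\text{otherwise.}\end{cases}\tag{3}$$

Both functions are continuous, nonincreasing in each argument, and homogeneous of degree $-1$. We have $k_1\le k_0\le1+1/d$. As $d\to0$, we have $k_j=(1+o(1))T_j$ uniformly in $a$ and $b$.

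*Proof:* See Appendix A. ∎

The function $T_0$ is the first expression in (1), and $T_1$ reduces to the second when $a=b$. The next result is our tool for constructing dictionaries.

*Theorem 1:* Let $\boldsymbol\Phi$ be a fixed complex $m\times n$ matrix with unit-norm columns $\boldsymbol\phi_i$, split into any number of parts $I_k$ of sizes $n_k\ge1$. Put

$$\nu_{kl}^2=\frac m{n_kn_l}\sum_{i\in I_k,\ j\in I_l,\ i\ne j}|\boldsymbol\phi_i^H\boldsymbol\phi_j|^2 .$$

Let $M\to\infty$ with $\limsup N_k/M\le n_k/m$ for all $k$. Then there are matrices with unit-norm columns in $\mathbb C^M$ and parts of sizes $N_k$ such that

$$\limsup\sqrt M\,\mu_{kl}\le\nu_{kl}\quad\text{for all }k,l.\tag{4}$$

*Proof:* See Appendix B. ∎

If there are at least $M$ columns, an arbitrarily small perturbation makes them span $\mathbb C^M$.

As a first application, take a single part formed from $m$ rows of the $n$-point Fourier matrix, with $n=\lceil Rm\rceil$ and normalized columns. Then $\nu_{11}=\omega(n/m)$. Letting $m$ grow slowly with $M$ gives the following.

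*Corollary 1:* If $N/M\to R\in(1,\infty)$, the smallest coherence of an $M\times N$ complex dictionary is $(\omega(R)+o(1))/\sqrt M$. Hence the best unsplit threshold is $(t(R)+o(1))\sqrt M$.

For two parts, the corresponding statement reads as follows.

*Theorem 2:* Let $N_1/M\to\alpha\in(0,\infty)$ and $N_2/M\to\beta\in[1,\infty)$. Given $\nu_{11},\nu_{22},\nu_{12}\ge0$, put

$$s_1=\nu_{11}^2-1+1/\alpha,\qquad s_2=\nu_{22}^2-1+1/\beta.$$

Complex dictionaries satisfying (4) exist if and only if

$$s_1\ge0,\qquad s_2\ge0,\qquad\nu_{12}^2\ge1-\sqrt{s_1s_2}.$$

*Proof:* See Appendix C. ∎

For $R<2$, both sub-dictionaries may have fewer than $M$ elements, and a further constraint is needed.

*Lemma 2:* Let $\mathbf D\in\mathcal D(d,a,b)$ be $M\times N$ with $N>M$. Write $(d,a,b)=(d',a',b')+(d'',a'',b'')$ with nonnegative terms and $a''b''\le(d'')^2$. Then

$$\sqrt M\,w(d',a',b')+\sqrt N\,\lambda(d'',a'',b'')\ge\omega(N/M).$$

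*Proof:* See Appendix D. ∎

We can now state the optimal thresholds.

*Theorem 3:* If $M\to\infty$ and $N/M\to R\in(1,\infty)$, then $K_0(M,N)/\sqrt M$ converges to

$$t_0(R)=\begin{cases}\dfrac R{2\sqrt{R-1}},&R\le2,\\[8pt]1-\dfrac12\sqrt{\dfrac{R-2}{R-1}},&R\ge2.\end{cases}$$

*Proof:* See Appendix E. ∎

For $R\le2$, the optimal parameters are those of two orthonormal systems of equal size. For $R>2$, they are those of an unbalanced split: one orthonormal basis, together with a Welch-optimal frame unbiased to it.

*Theorem 4:* If $M\to\infty$ and $N/M\to R\in(1,\infty)$, then $K_1(M,N)/\sqrt M$ converges to

$$t_1(R)=\begin{cases}\max\{1,\kappa\sqrt R\}\,t(R),&R\le2,\\[4pt]\max\Big\{t(R),\ \displaystyle\max_{1\le\alpha\le R/2}T_1\big(1,\omega(\alpha),\omega(R-\alpha)\big)\Big\},&R\ge2.\end{cases}$$

For $R\ge3$, the inner maximum is attained at $\alpha=R/2$. Moreover, $t_1(R)>t(R)$ if and only if $R_-<R<R_+$, where

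$$R_-=\kappa^{-2}\approx1.196,\qquad R_+=\frac1{2z_*^2(1-z_*^2)}\approx3.257,$$

and $z_*$ is the positive root of $14z^5+18z^4-2z^3-14z^2-7z-1$.

*Proof:* See Appendix F. ∎

The table shows the resulting gains over the best unsplit threshold.

| $R$ | 1.1 | 1.5 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|---|
| (P0): $t_0/t$ | 1.049 | 1.225 | 1.414 | 1.056 | 1.025 | 1.003 |
| (P1): $t_1/t$ | 1 | 1.120 | 1.293 | 1.005 | 1 | 1 |

Splitting can still improve the guarantee for a particular dictionary at any redundancy, as shown in [1]. Outside $(R_-,R_+)$, however, the improved basis pursuit guarantee cannot exceed, to leading order, the classical guarantee for a dictionary of minimal coherence.

## APPENDIX A
## PROOF OF LEMMA 1

We use two standard criteria [3], [4]. Problem (P0) recovers all $k$-sparse vectors if and only if every nonzero null vector has more than $2k$ nonzero entries. Problem (P1) does so if and only if no $k$ entries of a nonzero null vector carry at least half of its $\ell_1$-norm.

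*Lower bounds:* This part follows [1], [6], but retains the dependence on $a$. Let $\mathbf v$ be a null vector whose two parts have $\ell_1$-norms $m_a$ and $m_b$, with $m_a+m_b=1$. Since $\mathbf D^H\mathbf D\mathbf v=\mathbf 0$, the entries of the two parts are bounded in modulus by

$$c_a=am_a+dm_b,\qquad c_b=dm_a+bm_b .$$

Thus $\|\mathbf v\|_2^2\le m_ac_a+m_bc_b\le\lambda$, and $\|\mathbf v\|_0\ge1/\lambda=2T_0$ by Cauchy–Schwarz.

A set of entries carrying at least half of the norm has size at least the minimum of

$$\ell_a/c_a+\ell_b/c_b\quad\text{over}\quad0\le\ell_a\le m_a,\quad 0\le\ell_b\le m_b,\quad \ell_a+\ell_b=\tfrac12,\tag{5}$$

where $0/0=0$. We claim that minimizing (5) over the masses as well gives $T_1$. For $b=d$ this is immediate, so let $b<d$.

By linearity, we may assume $\ell_b=\min\{m_b,1/2\}$ or $\ell_a=\min\{m_a,1/2\}$. In the first case we may also assume $m_b\le1/2$, because $c_b$ decreases in $m_b$. With $\theta=c_a/c_b\in[a/d,(d+a)/(d+b)]$, the objective equals

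$$\frac1{d^2-ab}\Big[d\theta+\frac{d+a}{2\theta}-a-\frac{d+b}2\Big].$$

Its stationary point is $\theta=\sqrt{(d+a)/(2d)}$, and its minimum over the interval is (3).

The minimum in the second case is at least the first expression in (3) with $a$ and $b$ exchanged. The function $s\mapsto2\sqrt{2d(d+s)}-s$ increases on $[0,d]$, so this minimum is at least $T_1$ whenever $(d+b)^2\le2d(d+a)$. Decreasing $a$ below this range cannot decrease the minimum, while $T_1$ stays equal to $1/(d+b)$. This proves the claim.

Hence $k_j\ge T_j-1$. Monotonicity and homogeneity follow from (5) and the definition of $\lambda$. Continuity is clear except for $T_1$ at $a=b=d$, where it follows from $1/(2d)\le T_1\le1/(d+b)$.

*Upper bounds:* Given $n_a,n_b\ge1$, let $\mathbf H$ be the symmetric matrix of order $n_a+n_b$ with zero diagonal, entries $a$ and $b$ within the two blocks, and entries $d$ between them. Let $\chi$ be its Perron root.

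If $\chi\ge1$, then $\mathbf I-\mathbf H/\chi$ is the Gram matrix of unit vectors with coherence parameters at most $(d,a,b)$, and the Perron vector is a null vector. Append, in new orthogonal coordinates, three pairs of vectors with inner products $a$, $b$, and $d$, placed in the appropriate parts. Restricting to the span gives a member of $\mathcal D(d,a,b)$. The choice $n_a=n_b=\lceil1/d\rceil$ shows $k_0\le1+1/d$.

Now let $d\to0$. By compactness, we may assume that $a/d$ and $b/d$ converge. Fix $\epsilon>0$ and positive masses $m_a,m_b$ with sum one, and put $n_i=\lceil(1+\epsilon)m_i/c_i\rceil$ for $i\in\{a,b\}$. The Perron vector of $\mathbf H$ is constant on each block, and its block sums form the Perron vector of

$$\begin{pmatrix}(n_a-1)a&n_ad\\ n_bd&(n_b-1)b\end{pmatrix}.$$

This matrix converges to an irreducible matrix with eigenvector $(m_a,m_b)$ and eigenvalue $1+\epsilon$. So $\chi\to1+\epsilon$, and the $\ell_1$-normalized null vector has entries $(1+o(1))c_i/(1+\epsilon)$ on block $i$.

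For any $\ell_a,\ell_b$ as in (5), half of its norm is therefore carried by $(1+\epsilon+o(1))(\ell_a/c_a+\ell_b/c_b)$ entries. Its support has size $n_a+n_b$, and the infimum of $m_a/c_a+m_b/c_b$ is $1/\lambda$, approached at the maximizer defining $\lambda$. Choosing nearly optimal masses and letting $\epsilon\to0$ completes the proof.

## APPENDIX B
## PROOF OF THEOREM 1

We may assume $\limsup N_k/M<n_k/m$ for every $k$. Indeed, take many orthogonal copies of $\boldsymbol\Phi$ and duplicate one column in each part. This strictly increases every ratio $n_k/m$ and changes the $\nu_{kl}$ arbitrarily little.

By a diagonal argument, it then suffices to prove (4) up to a factor $\sqrt{1+\epsilon}/(1-\epsilon)$, for each fixed $\epsilon\in(0,1)$.

*Step 1: Equalizing the nonzero inner products.* Let $E$ be the set of pairs $e=\{i,j\}$, $i\ne j$, with $\boldsymbol\phi_i^H\boldsymbol\phi_j\ne0$. For a sufficiently large constant $L$, the prime number theorem provides primes $p_e>n$, $e\in E$, with

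$$L\nu_{kl}^2\le p_e|\boldsymbol\phi_i^H\boldsymbol\phi_j|^2\le(1+\epsilon)L\nu_{kl}^2\qquad(i\in I_k,\ j\in I_l).$$

For prime $p$, the space $\mathbb C^p$ has $p+1$ mutually unbiased orthonormal bases, meaning that vectors from different bases have inner products of modulus $p^{-1/2}$ [15]. For each $e$, assign such bases $\mathbf U_{1,e},\dots,\mathbf U_{n,e}$ of $\mathbb C^{p_e}$ to the $n$ indices. Choose them all different, except that the two indices in $e$ receive the same basis.

Put $\mathbf U_i=\bigotimes_{e\in E}\mathbf U_{i,e}$ and $P=\prod_ep_e$. For $e=\{i,j\}$, the matrix $\mathbf U_i^H\mathbf U_j$ is a tensor product of an identity of order $p_e$ and unitary matrices with entries of constant modulus. Its nonzero entries thus have modulus $\sqrt{p_e/P}$.

Replace each $\boldsymbol\phi_i$ by the $P$ orthonormal columns of $\boldsymbol\phi_i\otimes\mathbf U_i$. The resulting matrix $\boldsymbol\Phi'$ has $m'=mP$ rows, parts of sizes $n_k'=n_kP$, and the same values $\nu_{kl}$. Put $\delta=P/(Lm')$. Every nonzero inner product between distinct columns in parts $k$ and $l$ now has squared modulus in

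$$\Big[\frac{\nu_{kl}^2}{\delta m'},\ (1+\epsilon)\frac{\nu_{kl}^2}{\delta m'}\Big].\tag{6}$$

Let $F$ be the graph joining non-orthogonal columns of $\boldsymbol\Phi'$. By (6) and the definition of $\nu_{kl}$, it has at most $\delta n_k'n_l'$ ordered adjacent pairs in parts $(k,l)$. The density bound $\delta$ is the same for all $k,l$, which is what the next step requires.

*Step 2: Packing copies of $F$.* We use the Pippenger–Spencer theorem [16] in the following form [17]. Consider hypergraphs with edges of a fixed size, with all degrees at most $\Delta\to\infty$, and with any two vertices lying in $o(\Delta)$ common edges. Then the edges can be partitioned into $(1+o(1))\Delta$ matchings.

Keep $F$ fixed, let $v\to\infty$, and put $r=\lfloor v/\delta\rfloor$. Take disjoint sets $V_k$ of $n_k'v$ *sites*, and give each site $r$ *slots*. A *placement* maps part $k$ of $F$ injectively into $V_k$, for every $k$, and selects one slot at each site used.

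Form a hypergraph whose vertices are the slots and the unordered pairs of sites. Each placement gives a hyperedge, consisting of its slots and the images of the edges of $F$. Every hyperedge arises from equally many placements. A uniformly random hyperedge therefore contains

- a given slot with probability $1/(vr)$;
- a given pair of sites with probability at most $(1+o(1))\delta/v^2=(1+o(1))/(vr)$;
- two given distinct hypergraph vertices with probability $O(v^{-3})$.

The last bound holds because the event, if it is possible, prescribes either at least three sites, or at least two sites and a slot.

Consequently there is a matching with $W=(1-o(1))vr$ hyperedges. It gives $W\le vr$ edge-disjoint copies of $F$ in which each site $x$ is used $r_x\le r$ times. Since $\sum_{x\in V_k}r_x=Wn_k'$, all but a fraction $o(1)$ of the sites satisfy $r_x\ge(1-\epsilon)r$. Call these sites *good*.

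*Step 3: Mixing at each site.* This step adapts the use of Hadamard matrices in [11], [12]. Place $W$ copies of $\boldsymbol\Phi'$ in mutually orthogonal subspaces of $\mathbb C^{Wm'}$, one for each copy of $F$. The $r_x$ columns assigned to a good site $x$ come from different copies, so they are orthonormal. Replace them by their $r_x$ linear combinations given by the unitary Fourier matrix. These are again orthonormal. Part $k$ of the new matrix consists of all such columns from good sites in $V_k$.

Consider new columns at different sites $x\in V_k$ and $y\in V_l$. A copy contributes to their inner product only if $\{x,y\}$ is one of its edges, and at most one copy has this property. By (6),

$$\mu_{kl}\le\frac{\sqrt{1+\epsilon}}{1-\epsilon}\cdot\frac{\nu_{kl}}{r\sqrt{\delta m'}}.$$

Given $M$, take the largest $v$ with $vrm'\le M$, and embed the columns in $\mathbb C^M$. Then $M=(1+o(1))\delta r^2m'$, which gives the required bound. Part $k$ has $(1-o(1))Mn_k/m$ columns, which eventually exceeds $N_k$. Deleting the surplus completes the proof.

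## APPENDIX C
## PROOF OF THEOREM 2

Let $\mathbf A$ and $\mathbf B$ be the two parts. Put $\mathbf X=(M/N_1)\mathbf A\mathbf A^H$ and $\mathbf Y=(M/N_2)\mathbf B\mathbf B^H$, and let $\tau=M^{-1}\operatorname{tr}$.

*Necessity:* This is the usual trace argument behind (2). We have $\tau(\mathbf X)=\tau(\mathbf Y)=1$ and

$$\tau(\mathbf X^2)\le M/N_1+M\mu_{11}^2,\qquad\tau(\mathbf Y^2)\le M/N_2+M\mu_{22}^2,\qquad\tau(\mathbf X\mathbf Y)\le M\mu_{12}^2.$$

Thus $0\le\tau((\mathbf X-\mathbf I)^2)\le s_1+o(1)$, and likewise for $\mathbf Y$ and $s_2$. By Cauchy–Schwarz,

$$\tau(\mathbf X\mathbf Y)-1=\tau\big((\mathbf X-\mathbf I)(\mathbf Y-\mathbf I)\big)\ge-\sqrt{s_1s_2}-o(1).$$

*Sufficiency:* We choose nonnegative step functions $X,Y$ on $[0,1]$. If $s_1=0$, let $X=Y=1$ and $\sigma_1=\sigma_2=0$. Otherwise put $\sigma_1=\sqrt{s_1}$ and $\sigma_2=\min\{\sqrt{s_2},1/\sigma_1\}$, and let

$$(X,Y)=\begin{cases}(1+\sigma_1^2,\ 1-\sigma_1\sigma_2)&\text{on }[0,1/(1+\sigma_1^2)],\\(0,\ 1+\sigma_2/\sigma_1)&\text{elsewhere.}\end{cases}$$

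In both cases,

$$\textstyle\int X=\int Y=1,\quad\int X^2=1+\sigma_1^2,\quad\int Y^2=1+\sigma_2^2,\quad\int XY=1-\sigma_1\sigma_2.$$

The support of $X$ has measure $1/(1+s_1)\le\alpha$, and that of $Y$ has measure at most $1\le\beta$.

Sample $X$ and $Y$ at the points $i/m$, $1\le i\le m$. Rescale the samples to obtain diagonal matrices $\mathbf S_1,\mathbf S_2$ of traces $n_1=\lceil\alpha m\rceil$ and $n_2=\lceil\beta m\rceil$. Since $\operatorname{rank}\mathbf S_k\le n_k$, we can write $\mathbf S_k=\boldsymbol\Phi_k\boldsymbol\Phi_k^H$ with $n_k$ unit-norm columns: take the nonzero rows of $\boldsymbol\Phi_k$ to be suitable multiples of distinct rows of the $n_k$-point Fourier matrix.

As $m\to\infty$, the squared parameters that Theorem 1 assigns to $[\boldsymbol\Phi_1\ \boldsymbol\Phi_2]$ converge to

$$1+\sigma_1^2-1/\alpha,\qquad1+\sigma_2^2-1/\beta,\qquad1-\sigma_1\sigma_2.$$

These are at most $\nu_{11}^2$, $\nu_{22}^2$, and $\nu_{12}^2$. Theorem 1 and a diagonal argument complete the proof.

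## APPENDIX D
## PROOF OF LEMMA 2

As in Bukh and Cox [14], we test the Gram matrix against its null space. Let $\mathbf Q$ be the orthogonal projection onto the null space of $\mathbf D$, which has dimension $n=N-M$.

By rescaling blocks, write $\mathbf D^H\mathbf D-\mathbf I=\mathbf E'+\mathbf E''$. Both summands have zero diagonal, and their entries are bounded blockwise by $(d',a',b')$ and $(d'',a'',b'')$, respectively. Then

$$n=-\operatorname{tr}(\mathbf E'\mathbf Q)-\operatorname{tr}(\mathbf E''\mathbf Q).\tag{7}$$

Since $\mathbf E'$ has trace zero,

$$|\operatorname{tr}(\mathbf E'\mathbf Q)|\le\|\mathbf E'\|_F\,\|\mathbf Q-(n/N)\mathbf I\|_F\le N\,w(d',a',b')\sqrt{nM/N}.$$

For the second term, let $N_1,N_2$ be the sizes of the parts, let $\mathbf Q_{kl}$ be the corresponding blocks of $\mathbf Q$, and set

$$\mathbf H=\begin{pmatrix}a''N_1&d''\sqrt{N_1N_2}\\d''\sqrt{N_1N_2}&b''N_2\end{pmatrix},\qquad\boldsymbol\Pi=\big(\|\mathbf Q_{kl}\|_F\big)_{k,l=1}^2 .$$

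Blockwise Cauchy–Schwarz gives $|\operatorname{tr}(\mathbf E''\mathbf Q)|\le\operatorname{tr}(\mathbf H\boldsymbol\Pi)$. Writing $\mathbf Q_{kl}=\mathbf V_k\mathbf V_l^H$, we obtain

$$\|\mathbf Q_{12}\|_F^2=\operatorname{tr}(\mathbf V_1^H\mathbf V_1\mathbf V_2^H\mathbf V_2)\le\|\mathbf Q_{11}\|_F\|\mathbf Q_{22}\|_F .$$

So $\boldsymbol\Pi$ is positive semidefinite, and its spectral norm is at most $\|\boldsymbol\Pi\|_F=\sqrt n$.

Because $\det\mathbf H\le0$, the matrix $\mathbf H$ has at most one positive eigenvalue. This eigenvalue is at most $N\lambda(d'',a'',b'')$, since every nonnegative unit vector $\boldsymbol\xi$ satisfies

$$\boldsymbol\xi^T\mathbf H\boldsymbol\xi\le\lambda(d'',a'',b'')\big(\sqrt{N_1}\xi_1+\sqrt{N_2}\xi_2\big)^2\le N\lambda(d'',a'',b'').$$

Hence $\operatorname{tr}(\mathbf H\boldsymbol\Pi)\le N\sqrt n\,\lambda(d'',a'',b'')$. Insert both bounds into (7) and divide by $\sqrt{nN}$.

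## APPENDIX E
## PROOF OF THEOREM 3

*Reduction to scaled limits:* Consider any sequence of split dictionaries with $N/M\to R$. Along a subsequence with $\sqrt Md\to\infty$, Lemma 1 gives $k_j/\sqrt M\to0$. We may therefore assume that $\sqrt M(d,a,b)$ converges.

In this appendix and the next, $(d,a,b)$ denotes the limit. Lemma 2 gives

$$w(d,a,b)\ge\omega(R),\tag{8}$$

so $d>0$, and $k_j/\sqrt M\to T_j(d,a,b)$ by Lemma 1. For $0\le x\le y<1$, define

$$\hat R(x,y)=\frac1{1-x^2}+\frac1{1-y^2}.$$

Applying (2) to each part gives

$$\hat R(a,b)\ge R\quad\text{if }b<1.\tag{9}$$

With $u=(1+x)/(1-x)$ and $v=(1+y)/(1-y)$, direct computation gives

$$\frac1{\lambda(1,x,y)}=1+\frac2{u+v},\qquad w(1,x,y)^2=\frac{1-x^2y^2}{2-x^2-y^2}=\omega(\hat R(x,y))^2.\tag{10}$$

*Attainable triples:* There are dictionaries whose scaled parameters are asymptotically at most the following.

1. $(\omega(R),\omega(R),\omega(R))$, by Corollary 1 with any split.
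2. $(1,\omega(\alpha),\omega(R-\alpha))$ for $1\le\alpha\le R/2$, by Theorem 2.
3. $(2\sqrt{R-1}/R,0,0)$ for $R\le2$. Here we apply Theorem 1 to the first and the last $\lceil Rm/2\rceil$ standard basis vectors of $\mathbb C^m$ and let $m\to\infty$.

The third triple, and the second with $\alpha=1$, give $T_0=t_0(R)$ in their respective ranges. It remains to prove the upper bounds.

*The case $R\le2$:* Lemma 2 with $(d',a',b')=0$ gives $\lambda(d,a,b)\ge\omega(R)/\sqrt R$. This is equivalent to $T_0\le t_0(R)$.

*The case $R\ge2$:* On $[2,\infty)$ the function $t_0$ decreases. So does $t_0/t$, which equals $(2-s)/\sqrt{2-s^2}$ with $s=\omega(R-1)$. Its limit is $1$, so $t\le t_0$.

Since $u,v\ge1$, we have

$$\hat R(x,y)=1+\frac14\Big(u+v+\frac1u+\frac1v\Big)\le1+\frac14\Big(u+v+1+\frac1{u+v-1}\Big).$$

Thus replacing $(u,v)$ by $(1,u+v-1)$ does not decrease $\hat R$, and by (10) it preserves $T_0$. It leads to a pair $(0,y')$, for which $T_0(1,0,y')=t_0(\hat R(0,y'))$. Therefore

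$$T_0(1,x,y)\le t_0(\hat R(x,y)).\tag{11}$$

There are now three cases.

- If $b=d$ or $b\ge1$, then $T_0\le1/(2b)\le t(R)$, using (8) when $b=d$.
- If $b<1\le d$, then $T_0(d,a,b)\le T_0(1,a,b)\le t_0(R)$ by (9) and (11).
- If $b<d<1$, put $R'=\hat R(a/d,b/d)$. By (8) and (10), $d\,\omega(R')\ge\omega(R)$. Hence $R'\ge R$, and

$$T_0(d,a,b)\le\frac{t_0(R')}d\le\frac{t_0(R')}{t(R')}\,t(R)\le t_0(R).$$

## APPENDIX F
## PROOF OF THEOREM 4

The attainable triples in Appendix E give the lower bound. For the upper bound, put $g=1/(2T_1)$. If $b=d$ or $b\ge1$, then $T_1\le1/(2b)\le t(R)$ as before. We may thus assume $b<\min\{d,1\}$.

*The case $R\le2$:* Let $\mathbf p=(d-a,0,b-a)$. We first show

$$g(d,a,b)\ge a+g(\mathbf p).\tag{12}$$

Choose the masses and the $\ell_i$ in (5) optimally for $\mathbf p$. Adding $a$ to all three parameters adds $a$ to both $c_i$. Jensen's inequality for the concave function $s\mapsto s/(1+as)$ gives

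$$2T_1(d,a,b)\le\sum_i\frac{2\ell_i}{c_i+a}\le\frac{2T_1(\mathbf p)}{1+2aT_1(\mathbf p)},$$

which is (12).

Next put $y=(b-a)/(d-a)$. At the triple $(1,0,y)$ we have

$$\lambda=\frac1{2-y},\qquad w=\frac1{\sqrt{2-y^2}},\qquad g=\begin{cases}1/(2\kappa-y),&y\le\sqrt2-1,\\(1+y)/2,&y\ge\sqrt2-1.\end{cases}$$

If $y\le2/3$, then $\lambda\le\kappa g$. For $y\le\sqrt2-1$ this follows from $\kappa<1$. For the remaining values it follows from $(1+y)(2-y)\ge20/9>2/\kappa$. Lemma 2, applied to $(a,a,a)+\mathbf p$, and (12) now give

$$\omega(R)\le a+\kappa\sqrt R\,g(\mathbf p)\le\max\{1,\kappa\sqrt R\}\,g(d,a,b).$$

If $y\ge2/3$, then $w\le g$, because $(1+y)^2(2-y^2)$ is log-concave and at least $4$ at both $y=2/3$ and $y=1$. The function $w$ is a maximum of seminorms, hence subadditive. So (8) and (12) give

$$\omega(R)\le a+w(\mathbf p)\le g(d,a,b).$$

In both cases $T_1\le\max\{1,\kappa\sqrt R\}\,t(R)$.

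*Two auxiliary facts:* For $0\le x\le y\le1$, let

$$\Gamma(x,y)=w(1,x,y)/g(1,x,y).$$

Then $\Gamma(x,1)=1$. We show that $\Gamma$ is quasi-convex along the diagonal and along vertical segments, meaning that its maximum on any subinterval is attained at an endpoint. Put $z=\sqrt{(1+x)/2}$.

On the diagonal, $w=\sqrt{(1+x^2)/2}$ is convex in $x$. The function $g=2z^2(1+z)/(1+3z)$ is concave in $x$, because

$$\frac{\mathrm dg}{\mathrm dx}=\frac13\Big[1+\frac1{1+3z}+\frac1{(1+3z)^2}\Big]$$

decreases. Hence $\Gamma(x,x)$ is quasi-convex.

Now fix $x<1$, and put $h=1+4z(1-z)$ and $q=2-x^2-y^2$. By (3), $T_1=(h-y)/(2(1-xy))$ for $y\le2z-1$, and $T_1=1/(1+y)$ for $y\ge2z-1$. Using (10) and $1-xh=2(1-z)^2(1+2z)^2$, we find

$$\partial_y\log w=\frac{y(1-x^2)^2}{q(1-x^2y^2)},\qquad\partial_y\log g=\begin{cases}\dfrac{2(1-z)^2(1+2z)^2}{(h-y)(1-xy)},&y\le2z-1,\\[8pt]\dfrac1{1+y},&y\ge2z-1.\end{cases}$$

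The two branches agree at $y=2z-1$. It suffices to show that the ratio $\partial_y\log w/\partial_y\log g$ is nondecreasing in $y$. This is evident on the second branch.

On the first branch, the ratio is a positive multiple of $y(h-y)/(q(1+xy))$. Its logarithmic derivative is

$$\frac1{y(1+xy)}-\frac1{h-y}+\frac{2y}q.\tag{13}$$

We have $2(h-y)-q=(1-y)^2+4z(1-z)^2(z+2)\ge0$. Since also $h>1$ and $x\le y\le1$, expression (13) is at least

$$\frac1{1+x}-\frac{1-y}{h-y}\ \ge\ \frac1{1+x}-\frac{1-x}{h-x}\ =\ \frac1{2z^2}-\frac{1+z}{1+3z}\ \ge\ 0.$$

This proves vertical quasi-convexity.

*The case $R\ge2$:* If $d\ge1$, let $\alpha=\min\{1/(1-a^2),R/2\}$. Then $a\ge\omega(\alpha)$, and $b\ge\omega(R-\alpha)$ by (9). Monotonicity of $T_1$ gives the bound.

If $d<1$, put $(x,y)=(a/d,b/d)$. By (8) and (10),

$$\hat R(x,y)\ge R,\qquad T_1(d,a,b)\le\Gamma(x,y)\,t(R).$$

Decrease $y$ until $\hat R=R$ or $y=x$. In the latter case, continue down the diagonal until $\hat R=R$, which happens because $\hat R(0,0)=2$. The point reached has the form $(x',y')=(\omega(\alpha),\omega(R-\alpha))$ with $1\le\alpha\le R/2$.

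The two auxiliary facts and $\Gamma(\cdot,1)=1$ give $\Gamma(x,y)\le\max\{1,\Gamma(x',y')\}$. Finally, $\Gamma(x',y')\,t(R)=T_1(1,x',y')$ by (10). This proves the formula for $t_1$.

*The maximizing $\alpha$ for $R\ge3$:* Put $x=\omega(\alpha)$, $y=\omega(R-\alpha)$, and $z=\sqrt{(1+x)/2}$. We show that $T_1(1,x,y)$ increases with $\alpha$. This is clear where $y\ge2z-1$, since there $T_1=1/(1+y)$.

Where $y<2z-1$, we must have $x>1/3$. Otherwise $y<2/3$, which would give $R<9/8+9/5<3$. On this branch,

$$-\partial_xT_1=\frac{(2z-1-y)(1-yz)}{2z(1-xy)^2},\qquad-\partial_yT_1=\frac{(1-z)^2(1+2z)^2}{(1-xy)^2}.$$

Moreover, $\mathrm dx/\mathrm d\alpha=(1-x^2)^2/(2x)$ and $\mathrm dy/\mathrm d\alpha=-(1-y^2)^2/(2y)$. Thus $T_1$ increases provided that

$$\frac{8z^3(1+z)^2}{(2z^2-1)(1+2z)^2}\cdot\frac{(2z-1-y)(1-yz)}{(1-y)^2}\cdot\frac y{(1+y)^2}<1.$$

The first factor decreases in $z$ and is less than $6.3$ at $z=\sqrt{2/3}$. With $\eta=(1-z)/(1-y)\ge1/(2(1+z))\ge1/4$, the second factor is at most $(1-2\eta)(1+\eta)\le5/8$. The third is at most $1/4$. The product is therefore less than $1$.

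*The interval $(R_-,R_+)$:* For $R\le2$, we have $t_1>t$ exactly when $\kappa\sqrt R>1$.

For $R\ge2$, the choice $\alpha=R/2$ gives the value $\Gamma(x,x)\,t(R)$, where $x=\omega(R/2)$ and $R=1/(2z^2(1-z^2))$. On the diagonal,

$$(1+3z)^2(w^2-g^2)=(z-1)(14z^5+18z^4-2z^3-14z^2-7z-1).$$

By Descartes' rule of signs, the quintic has a single positive root, $z_*\approx0.90035$. Hence $\Gamma(x,x)>1$ exactly when $R<R_+$. Since $R_+>3$, the choice $\alpha=R/2$ maximizes the inner expression for all $R\ge R_+$, and so $t_1(R)=t(R)$ there.
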